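# SHARP CONVERGENCE RATES FOR PATH-FOLLOWING METHODS UNDER ROUNDOFF IN THE RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. J. Wright showed that a path-following method for monotone linear complementarity problems keeps reducing the complementarity gap rapidly in finite precision if the solution is unique, strictly complementary, and well conditioned. We find the worst-case behavior of this method on every solvable problem when its residuals carry errors of a small size $\delta$ and its other operations are exact. There are five cases, determined by the solution set and its stability. After $k$ iterations the gap is geometrically small, of order $\delta^2/k$, of order $\delta^2/\sqrt k$, of order $\delta/\sqrt k$, or bounded away from zero. The lower bounds hold for all centering parameters and step lengths that respect the method's neighborhood and gap safeguards. When the constant vector has no zero component, they show that uniqueness and strict complementarity are necessary for guaranteed linear convergence in the standard rounding model. We also find the exact error level at which linear convergence is lost. Finally, we give a linear program in four variables on which rounding to nearest, from a suitable warm start, forces the $k^{-1/2}$ lower bound for a number of iterations inversely proportional to the unit roundoff.

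**Key words.** path-following methods, roundoff error, degeneracy, lower bounds

**AMS subject classifications.** 65G50, 90C33, 90C51

## 1. Introduction

Let $M$ be a real $n\times n$ matrix with $x^TMx\ge0$ for all $x$, and let $q\in\mathbb R^n$. The monotone linear complementarity problem (LCP) asks for $z=(x,y)$ such that

$$y=Mx+q,\qquad z\ge0,\qquad x^Ty=0. \tag{1}$$

Linear and convex quadratic programs can be put in this form. We regard $M$ as fixed and write $S(q)$ for the solution set.

A path-following method keeps $z>0$ and moves along the solution $\Delta z=(\Delta x,\Delta y)$ of

$$M\Delta x-\Delta y=r,\qquad Y\Delta x+X\Delta y=\sigma\mu e-XYe. \tag{2}$$

Here $r=y-Mx-q$ is the residual, $\mu=x^Ty/n$ is the gap, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, $e$ is the vector of ones, and $\sigma\in[0,1]$. The direction can be obtained from

$$(M+X^{-1}Y)\Delta x=r-y+\sigma\mu X^{-1}e,\qquad \Delta y=-X^{-1}Y\Delta x-y+\sigma\mu X^{-1}e. \tag{3}$$

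Wright [11] analyzed Gaussian elimination on (3) when the solution of (1) is unique, strictly complementary, and well conditioned. He showed that $\mu$ continues to fall rapidly long after $r$ has reached the roundoff level, and his experiments drive $\mu$ below $10^{-100}$ in double precision. On a problem with multiple solutions, the same code slowed abruptly near $\mu=10^{-7}$ and gained about one digit in the next 86 iterations. On this evidence he suggested that his assumptions are also necessary.

In this paper we determine how far the result of [11] can be extended. Suppose that each residual is evaluated with an error of norm at most a small $\delta$, and that the other operations are exact. We divide the solvable problems into the five classes of Table 1. In classes I–IV, the algorithm of [11] reduces $\mu$ by a fixed factor in $O(1+\omega(\mu)^2)$ iterations. Once $\omega(\mu)$ is large, no choice of centering parameters and step lengths that respects the safeguards (5) below does better in the worst case. The resulting rates are in the last column.

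TABLE 1. *The five classes. Rates are for large $k$, up to constants independent of $\delta$ and $k$.*

| Class | Solution set | $\omega(\mu)$ | Worst-case gap |
|---|---|---|---|
| I | one point, with $x^*+y^*>0$ | $0$ | geometric decrease |
| II | one point, not of class I, and $S(q')$ is one point for all $q'$ near $q$ | $\delta/\sqrt\mu$ | $\delta^2/k$ |
| III | one point, not of class I or II | $\delta^2/\mu$ | $\delta^2/\sqrt k$ |
| IV | bounded, more than one point | $\delta/\mu$ | $\delta/\sqrt k$ |
| V | unbounded | not used | at least $\delta$ for all $k$ |

If $q$ has no zero component, the errors in our lower bounds are permitted by the rounding model of [11], with $\delta$ proportional to the unit roundoff. For such $q$, class I is exactly the class on which that model guarantees linear convergence. The upper bounds survive the errors of Gaussian elimination over the ranges given in Corollary 4.5. For a problem of class I, we also show that linear convergence is lost precisely when $\delta$ passes the distance from $q$ to the other classes. Below that level, a polynomial complexity bound holds from a sufficiently large starting point.

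The analysis of [11] was extended to other formulations by Forsgren, Gill, and Shinnerl [4], M. H. Wright [10], and S. J. Wright [12, 13]. The last two papers are closest to ours. Degenerate linear programs are discussed in [12]. In [13], multipliers may be nonunique, and rapid convergence is proved under strict complementarity while $\mu$ remains well above the unit roundoff. That regime corresponds to $\omega\ll1$ in class IV. Vera [9] and Cucker and Peña [2] give sufficient precisions in terms of condition numbers. Analyses of inexact methods, such as Korzak's [6], require the errors to shrink as the iteration proceeds. Dezfulian and Wächter [3] allow persistent noise in a barrier method, with a local theory for nondegenerate solutions. Yıldırım and Todd [14] study which data perturbations one interior-point step can absorb, a question related to our Lemma 3.1. In exact arithmetic, Monteiro and Wright [7] showed that failure of strict complementarity rules out superlinear convergence for a broad class of methods. We know of no earlier work that determines the sublinear rates in Table 1 or proves a lower bound for every degenerate problem.

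Section 2 describes the methods and the errors. Section 3 estimates the size of the computed steps, and Section 4 derives the rates. Section 5 shows that the class IV lower bound occurs with ordinary rounding to nearest.

Norms are Euclidean, and inequalities and absolute values of vectors are componentwise. We put $R(z)=y-Mx$, so that $r=R(z)-q$. Unless stated otherwise, $c$ and $C$ denote small and large positive constants that may depend on $M$, $q$, the starting point, and the algorithmic parameters. They do not depend on $k$, $\delta$, or the precision. The standard model of arithmetic with unit roundoff $\mathbf u$ allows any result

$$fl(a\ \mathrm{op}\ b)=(a\ \mathrm{op}\ b)(1+\eta),\qquad|\eta|\le\mathbf u. \tag{4}$$

## 2. Assumptions and Preliminary Results

Fix $\gamma\in(0,1/2)$ and $\beta\in(0,1]$. We consider iterations $z^{k+1}=z^k+\alpha_k\Delta z^k$ with $\alpha_k,\sigma_k\in[0,1]$, and call the sequence *admissible* if

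$$z^k>0,\qquad x_i^ky_i^k\ge\gamma\mu_k\quad\text{for all }i,k, \tag{5a}$$

$$\beta\mu_k\prod_{j=k}^{l-1}(1-\alpha_j)\le\mu_l\le\mu_k\quad\text{for all }k<l. \tag{5b}$$

The left inequality in (5b) is the usual safeguard against the gap falling much faster than the infeasibility. The parameters $\alpha_k$ and $\sigma_k$ may be chosen with full knowledge of the problem and of the errors.

Our upper bounds concern the algorithm of [11, Section 4], which we call *Algorithm W*. Its iterate $z^k$ satisfies (5a) with a constant $\gamma_k\in[\gamma,1/2]$ in place of $\gamma$, and it takes two kinds of steps.

- A *fast step* has $\sigma_k=0$. It is accepted only if $\mu_{k+1}\le\tau\mu_k$, where $\tau<1$ is fixed. The $t$-th fast step satisfies $\mu_{k+1}\ge(1-\alpha_k)(1-\bar\gamma^t)\mu_k$, where $\bar\gamma\in(0,1)$ is fixed.
- Otherwise a *safe step* is taken, with $\sigma_k\in[\bar\sigma,1/2]$ for a fixed $\bar\sigma>0$. Its length minimizes the gap $\mu(\alpha)$ over the largest interval $[0,\bar\alpha]\subset[0,1]$ on which (5a) holds with constant $\gamma_k$ and $\mu(\alpha)\ge(1-\alpha)\mu_k$.

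Algorithm W is therefore admissible with $\beta=\prod_{t\ge1}(1-\bar\gamma^t)$. We impose the lower bound on the gap at every step. In [11] it is skipped when the residual is zero, but the computed residual is never zero in our lower-bound constructions.

The direction satisfies (2) with an erroneous residual:

$$M\Delta x-\Delta y=r+\xi,\qquad\|\xi\|\le\delta, \tag{6a}$$

$$Y\Delta x+X\Delta y=\sigma\mu e-XYe. \tag{6b}$$

Methods that discard small residuals or add corrector terms to (6b) lie outside this framework.

ASSUMPTION 1. *The set $S(q)$ is nonempty, and the sequence of iterates is infinite and admissible. Except in Theorem 4.6, $0<\delta\le c$.*

We use the scaled quantities

$$w=X^{-1}\Delta x,\qquad h=\sigma\mu(XY)^{-1}e-e,\qquad H=MX+Y.$$

Then $|h_i|\le1/\gamma$, and (6) becomes

$$Hw=r+\xi+Yh,\qquad\Delta y=Y(h-w). \tag{7}$$

Equation (6a) gives $r^{k+1}=(1-\alpha_k)r^k-\alpha_k\xi^k$. With $\nu_k=\prod_{j<k}(1-\alpha_j)$, it follows that

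$$r^k=\nu_kr^0+(1-\nu_k)\rho^k,\qquad\|\rho^k\|\le\delta,\qquad\nu_k\le\frac{\mu_k}{\beta\mu_0}. \tag{8}$$

For any $z$ and $z'$, the inequality $(x-x')^TM(x-x')\ge0$ gives

$$x^Ty'+y^Tx'\le x^Ty+x'^Ty'+\|x-x'\|\,\|R(z)-R(z')\|. \tag{9}$$

The following facts are classical; see [1].

LEMMA 2.1.

*(i) If $z',z''\in S(q)$ and $d=x''-x'$, then $x'^Ty''=x''^Ty'=0$, $M^Td=-Md$, and $d^Tq=0$.*

*(ii) If $S(q)$ is unbounded, there is a unit vector $d\ge0$ with $M^Td\le0$ and $d^Tq=0$.*

*(iii) If $S(q)$ is bounded, then $R(\bar z)=q$ for some $\bar z>0$, and $S(q')\ne\emptyset$ for all $q'$ near $q$.*

*Proof.* We have $0\le d^TMd=-x'^Ty''-x''^Ty'\le0$. Hence both products vanish and $(M+M^T)d=0$. Then $d^Tq=d^Ty'+(Md)^Tx'=0$, proving (i). For (ii), let $\|x''\|\to\infty$ and take a limit point of $d/\|d\|$.

If $\bar z$ in (iii) does not exist, separation gives a nonzero $d\ge0$ with $M^Td\le0$ and $d^Tq\le0$. Then $d^TMd=0$ and $Md=-M^Td\ge0$. For $z^*\in S(q)$ we have $d^Ty^*+(Md)^Tx^*=d^Tq\le0$, so both terms vanish. Thus $z^*+t(d,Md)\in S(q)$ for all $t\ge0$, a contradiction. Nearby problems are therefore feasible, and a feasible monotone LCP is solvable [1, Theorem 3.1.2]. ∎

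We also use Robinson's theorem on polyhedral multifunctions, specialized to $S$.

THEOREM 2.2 (Robinson [8]). *There is a constant $\lambda$, depending only on $M$, with the following property. For every $q'$ and all $q''$ sufficiently near $q'$, each point of $S(q'')$ is within $\lambda\|q''-q'\|$ of $S(q')$.*

In particular, $S$ is Lipschitz continuous on any ball on which it is single valued.

LEMMA 2.3. *In classes I–IV, $\|z^k\|\le C$. In classes I–III, every $z\ge0$ in a fixed bounded set satisfies*

$$\|z-z^*\|\le C(\sqrt\mu+\|r\|). \tag{10}$$

*Proof.* The components of $z'=\nu_kz^0+(1-\nu_k)\bar z$ lie in $[c,C]$, and $\|R(z^k)-R(z')\|\le\delta$ by (8). Hence (9) gives $c\|z^k\|\le C+\delta(\|z^k\|+C)$, proving the first claim.

For the second, put $m=\min(x,y)$, so that $\|m\|\le\sqrt{n\mu}$ and

$$(x-m,\,y-m)\in S\big(q+r+(M-I)m\big). \tag{11}$$

If $\sqrt\mu+\|r\|$ is small, (10) follows from Theorem 2.2. Otherwise it follows from boundedness. ∎

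Finally, we recall the backward error bounds for Gaussian elimination on $Gv=b$ with unit roundoff $\epsilon$ and row permutation $\Pi$ [5, Theorems 9.3 and 9.4]. The computed factors and solution satisfy

$$\hat L\hat U=\Pi G+E_0,\qquad(\Pi G+E)\hat v=\Pi b,\qquad|E_0|,|E|\le C\epsilon|\hat L||\hat U|, \tag{12}$$

where $C$ depends only on the dimension.

## 3. Size of the Computed Steps

We first show that the relative size of a step is at most of order $1+\omega$, where $\omega=\omega(\mu)$ is given in Table 1. The next two results use only (5) and (8) about the current iterate.

LEMMA 3.1. *In classes I–IV, every iterate satisfies $\|H^{-1}Y\|\le n/\gamma$ and $\|H^{-1}\|\le C/\mu$. In classes I–III we also have, with $T=X+Y$,*

$$(\sqrt\mu+\delta)\|H^{-1}\|\le C(1+\omega), \tag{13}$$

$$\|Tv\|\le C\big(\|Hv\|+(\sqrt\mu+\delta)\|v\|\big)\quad\text{for all }v. \tag{14}$$

*Proof.* Monotonicity and (5a) give

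$$\gamma\mu\|v\|^2\le(Xv)^THv. \tag{15}$$

The first two bounds follow, since $\|XY\|\le n\mu$ and $\|X\|\le C$.

Suppose now that the solution is unique, and let $H^*,T^*$ be the values of $H,T$ at $z^*$. If $H^*v=0$ and $\|v\|\le1$, then $(x^*+X^*v,\,y^*-Y^*v)$ is a solution, so $T^*v=0$. Thus $\ker H^*\subset\ker T^*$, and $\|T^*v\|\le C\|H^*v\|$ for all $v$. By (8) and (10), $\|z-z^*\|\le C(\sqrt\mu+\delta)$, and (14) follows.

In class I, $T^*$ is nonsingular, and hence so is $H^*$. Thus $\|H^{-1}\|\le C$ for small $\mu$, while the bound $C/\mu$ covers the other values. This proves (13) in class I.

In classes II and III, take a unit vector $v$ and put $\zeta=Hv$. The point $z'=(x+Xv,\,y-Yv)$ is nonnegative and bounded. Its gap is at most $\mu$ and its residual is $r-\zeta$. By (15),

$$\gamma\mu\le\|z'-z\|\,\|\zeta\|.$$

In class III, (10) gives $\|z'-z\|\le C(\sqrt\mu+\delta+\|\zeta\|)$. Therefore $\|\zeta\|\ge c\mu/(\sqrt\mu+\delta)$, which implies (13).

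In class II we have the stronger bound $\|z'-z\|\le C(\sqrt\mu+\|\zeta\|)$. When $\sqrt\mu+\|\zeta\|$ is small, this follows by applying (11) to both points and using the Lipschitz continuity of $S$ near $q$. Otherwise it follows from boundedness. Therefore $\|\zeta\|\ge c\sqrt\mu$, which again implies (13). ∎

THEOREM 3.2. *In classes I–IV, if $Hw=r+\xi+Yh$ with $\|\xi\|\le\delta$, then $\|w\|\le C(1+\omega)$.*

*Proof.* By (8), $\|r+\xi\|\le C\mu+2\delta$. Apply Lemma 3.1. ∎

The errors made in solving (3) can be absorbed into (6a), even when $\omega$ is large.

THEOREM 3.3. *Suppose that the residual is evaluated with error at most $\delta/2$, and that (3) is formed and solved by Gaussian elimination with partial pivoting, with unit roundoff $\epsilon\le c\delta$. Assume that the current iterate satisfies (5), (8), and*

$$\epsilon\omega\le c\quad\text{(classes I–III)},\qquad\epsilon\le c\mu\quad\text{(class IV)}. \tag{16}$$

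*Then no pivot is zero, and the computed direction satisfies (6a) and*

$$\Delta x=Xw,\quad\Delta y=Y(h-w+g),\quad\|w\|\le C(1+\omega),\quad|g_i|\le C\epsilon(1+|w_i|). \tag{17}$$

*Proof.* Let $\hat r$ be the computed residual. Column $j$ of the matrix in (3) has norm at most $C(x_j+y_j)/x_j$. Under partial pivoting, each column grows by a factor bounded in terms of $n$. As in [11], we apply (12) column by column. Including the errors in forming the system, we get

$$(H+FT)w=\hat r+Yh+f,\qquad\|F\|+\|f\|\le C\epsilon.$$

A zero pivot would make $H+FT$ singular for some such $F$. By Lemma 3.1, $\|TH^{-1}\|$ is at most $C(1+\omega)$ in classes I–III and $C/\mu$ in class IV. Our hypotheses therefore make $\epsilon\|TH^{-1}\|$ as small as we wish, and $H+FT$ is nonsingular.

Put $w^0=H^{-1}(\hat r+Yh)$. From $w=w^0+H^{-1}(f-FTw)$ we obtain

$$1+\|Tw\|\le2(1+\|Tw^0\|).$$

In classes I–III, either $\sqrt\mu\le\delta$ or $\omega\le1$, so (14) and Theorem 3.2 give $\|Tw^0\|\le C(1+\delta\omega)$. In class IV, Theorem 3.2 gives $\|Tw^0\|\le C(1+\delta/\mu)$.

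Applying (4) to the second formula in (3) gives the stated form of $\Delta y$ and the bound on $g$. Hence, if the constants $c$ in the hypotheses are small enough,

$$\|f-FTw\|+\|Yg\|\le C\epsilon(1+\|Tw\|)\le\delta/2.$$

Theorem 3.2 now bounds $w$. Finally, $M\Delta x-\Delta y=\hat r+f-FTw-Yg$, which proves (6a). ∎

Since (6a) preserves (8), Theorem 3.3 applies inductively for as long as (16) holds.

For the lower bounds, we need a component of the residual that involves only small variables. Put $\phi(\mu)=\delta/\omega(\mu)$, which equals $\sqrt\mu$, $\mu/\delta$, and $\mu$ in classes II, III, and IV. For a vector $d$, define the linear forms

$$s(z)=d^TR(z),\qquad\ell(z)=|d|^Ty+|M^Td|^Tx.$$

Note that $|s(z)|\le\ell(z)$ for $z\ge0$.

LEMMA 3.4. *In classes II–IV, there are a vector $q'$ with $\|q'-q\|\le\delta/2$ and a unit vector $d$ with $d^Tq'=0$, depending only on $M,q,\delta$, with the following property. If the directions satisfy (6) and $\omega(\mu_j)\ge1$, then every $z$ on the segment from $z^j$ to $z^{j+1}$ satisfies*

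$$\ell(z)\le C\big(\phi(\mu_j)+\|R(z)-q'\|\big).$$

*Proof.* Such a point is bounded. Its gap is at most $C\mu_j$, because

$$(1+\alpha w_i)\big(1+\alpha(h_i-w_i)\big)\le(1+\alpha h_i/2)^2.$$

Since $\mu_j\le\delta$, (8) shows that its residual has norm at most $C\delta$.

In class II, $H^*$ has a zero column. Choose $d$ with $d^TH^*=0$, so that $(M^Td)_ix_i^*+d_iy_i^*=0$ for each $i$. By complementarity both terms vanish. Thus $\ell(z^*)=0$ and $d^Tq=s(z^*)=0$. With $q'=q$, the claim follows from (10).

For the other classes, suppose that $z',z''\in S(q')$ are distinct. Put $t=\|x''-x'\|$ and $d=(x''-x')/t$. Lemma 2.1(i) gives $d^Tq'=0$ and $t|M^Td|\le y'+y''$. Also $t|d|\le x'+x''$. Applying (9) twice, we obtain

$$t\,\ell(z)\le C\mu_j+\big(\|x-x'\|+\|x-x''\|\big)\|R(z)-q'\|. \tag{18}$$

In class IV, take $q'=q$ and any fixed pair of solutions.

In class III, Lemma 2.1(iii) and Theorem 2.2 provide a fixed $\bar q$ with two distinct solutions $\bar z',\bar z''$ that are positive wherever $z^*$ is positive. For $\theta\in[0,1]$, the points

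$$z'=z^*+\theta(\bar z'-z^*),\qquad z''=z^*+\theta(\bar z''-z^*)$$

are then complementary, so they belong to $S(q')$ with $q'=q+\theta(\bar q-q)$. Take $\theta=\delta/(2\|\bar q-q\|)$, which gives $t\ge c\delta$. Since $\mu_j\le\delta^2$, (10) gives $\|x-x'\|+\|x-x''\|\le C\delta$. The claim follows from (18). ∎

## 4. Effect of Degeneracy on the Rate of Convergence

We begin with the upper bound.

THEOREM 4.1. *In classes I–IV, Algorithm W with directions (6) satisfies*

$$\mu_{k+1}\le\Big(1-\frac{c}{1+\omega(\mu_k)^2}\Big)\mu_k. \tag{19}$$

*The same holds with the directions of Theorem 3.3 for as long as (16) holds.*

*Proof.* Only safe steps need attention. By (17), with $g=0$ in the case of (6),

$$x_i(\alpha)y_i(\alpha)=(1-\alpha)x_iy_i+\alpha\sigma\mu+\big[\alpha g_ix_iy_i+\alpha^2\Delta x_i\Delta y_i\big]. \tag{20}$$

Here $|\Delta x_i\Delta y_i|\le C(1+\omega^2)\mu$, and $g$ is as small as we wish. For $\alpha\le c/(1+\omega^2)$, the bracket is therefore at most $\alpha\sigma\mu/4$ in magnitude. Hence

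$$(1-\alpha)\mu\le\mu(\alpha)\le\big(1-\alpha+\tfrac54\alpha\sigma\big)\mu\le\big(1-\tfrac38\alpha\big)\mu.$$

Since $\gamma_k\le1/2$, we also have

$$x_i(\alpha)y_i(\alpha)\ge\gamma_k(1-\alpha)\mu+\tfrac34\alpha\sigma\mu\ge\gamma_k\mu(\alpha).$$

Positivity follows by continuity. All these step lengths are available to the line search, which proves (19). ∎

Conversely, directions of relative size $\omega$ force the average step length down to order $\omega^{-2}$. We allow for rounding in the update, for use in Section 5. The constants in the next lemma depend only on $n,\gamma,\beta$.

LEMMA 4.2. *Suppose that a sequence satisfies (5) and that its steps have the form*

$$x_i^+=x_i(1+\alpha w_i+\eta_i),\qquad y_i^+=y_i\big(1+\alpha(h_i-w_i)+\eta_i'\big),$$

*where $|h_i|\le1/\gamma$, $|\eta_i|,|\eta_i'|\le\epsilon(1+\alpha|w_i|)$, and $0\le\epsilon\le1/2$.*

*(i) Each step satisfies $\alpha\|w\|\le C$ and $z^+\le\Gamma z$, where $\Gamma\ge1$ depends only on $\gamma$.*

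*(ii) If $\|w\|\ge W\ge C$ on $m$ consecutive steps, with $m\le cW^2$ and $m\epsilon\le1$, then their step lengths sum to at most $1/2$.*

*Proof.* If $w_i<0$, positivity of $x_i^+$ gives $\alpha|w_i|\le3$. If $w_i>0$, positivity of $y_i^+$ gives $\alpha w_i\le3+2/\gamma$. This proves (i).

Let $\Phi=\sum_i\log(x_iy_i)$. Using $\log t\le t-1$, part (i), and $w_i(h_i-w_i)\le(h_i^2-w_i^2)/2$, we find that

$$\Phi^+-\Phi\le C(\alpha+\epsilon)-\tfrac12\alpha^2\|w\|^2. \tag{21}$$

Suppose that (ii) fails. Each step length is at most $C/W\le1/4$, so an initial group of the steps has total length in $[1/4,1/2]$. By (5b), the gap after this group is at least $\beta/2$ times the gap before it. Since $n\log(\gamma\mu)\le\Phi\le n\log\mu$, the decrease in $\Phi$ is at most $C$. Summing (21) over the group gives $\sum\alpha_j^2\le C/W^2$. Hence

$$\tfrac1{16}\le\Big(\sum\alpha_j\Big)^2\le m\sum\alpha_j^2\le Cm/W^2,$$

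which is impossible for $m\le cW^2$. ∎

A constant error would merely shift $q$, possibly into class I. We therefore add a term whose sign always pushes the iterate back across the hyperplane $s=0$.

THEOREM 4.3. *In classes II–V there is a function $\xi(z)$, depending only on $M,q,\delta$ and satisfying $\|\xi(z)\|\le\delta$, such that every admissible sequence with directions (6) and errors $\xi^k=\xi(z^k)$ has the following property.*

*(i) In classes II–IV, whenever $\omega(\mu_k)\ge C$,*

$$\mu_{k+m}\ge\frac\beta8\,\mu_k\qquad\text{for }0\le m\le c\,\omega(\mu_k)^2. \tag{22}$$

*(ii) In class V, $\mu_k\ge\beta\mu_0\delta/(\|r^0\|+\delta)$ for all $k$.*

*Proof.* For (i), take $q'$ and $d$ from Lemma 3.4. With $a=\delta/2$ and $\operatorname{sgn}0=1$, define

$$\xi(z)=q-q'+a\operatorname{sgn}(s(z))\,d.$$

Write $s_j=s(z^j)$. Equation (6a) gives

$$s(\Delta z^j)=-(s_j+a\operatorname{sgn}s_j),\qquad\operatorname{sgn}(s_j)\,s_{j+1}=(1-\alpha_j)|s_j|-\alpha_ja. \tag{23}$$

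It also shows that a step of length $\alpha$ multiplies the component of $R(z)-q'$ orthogonal to $d$ by $1-\alpha$. From $z^j$ onward, this component has norm at most $C\nu_j\le C\mu_j$.

Put $\omega=\omega(\mu_k)$ and $\phi=\delta/\omega$, and note that $\mu_k\le\phi$. Lemma 3.4 gives

$$\ell(z)\le C(\phi+|s(z)|) \tag{24}$$

on every segment from $z^j$ to $z^{j+1}$ with $j\ge k$. By (23) and induction, $|s_j|\le\max(\nu_j|s_0|,a)$. Since $\nu_k\le C\delta/\omega$ and $\omega$ is large, we have $|s_k|\le a$.

Call step $j\ge k$ a *crossing* if $\operatorname{sgn}(s_j)s_{j+1}\le0$. Then $s$ vanishes at a point $z'$ of its segment. From $z^{j+1}\le\Gamma z^j$ we get $z^{j+1}\le\Gamma z'$, and so (24) yields

$$|s_{j+1}|\le\ell(z^{j+1})\le\Gamma\ell(z')\le C_1\phi.$$

Other steps do not increase $|s|$. Let step $l-1$ be the first crossing, with $l=\infty$ if there is none. Then $|s_j|\le C_1\phi$ for all $j\ge l$.

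By (23), $(1-\alpha_j)(a+|s_j|)=a\pm|s_{j+1}|$, with the minus sign at a crossing. The product telescopes up to and including the first crossing. Thus, for finite $j$ with $k\le j\le l$,

$$\prod_{i=k}^{j-1}(1-\alpha_i)\ge\frac{a-C_1\phi}{2a}\ge\frac14.$$

For $j\ge l$, (23) and (24) give

$$a\le|s(\Delta z^j)|\le\ell(z^j)\big(\|w^j\|+1/\gamma\big)\le C\phi\big(\|w^j\|+1/\gamma\big),$$

so $\|w^j\|\ge c\omega$. By Lemma 4.2 with $\epsilon=0$, the first $\lfloor c\omega^2\rfloor$ step lengths from index $l$ sum to at most $1/2$. Hence $\prod_{i=k}^{k+m-1}(1-\alpha_i)\ge1/8$, and (5b) gives (22).

For (ii), take $d$ from Lemma 2.1(ii) and put $\xi=\delta d$. Then $d^Tr^k=d^Ty^k-(M^Td)^Tx^k>0$, while (6a) gives $d^Tr^k+\delta=\nu_k(d^Tr^0+\delta)$. Thus $\nu_k\ge\delta/(\|r^0\|+\delta)$, and (8) completes the proof. ∎

Together, Theorems 4.1 and 4.3 give the rates in Table 1.

THEOREM 4.4. *Suppose that Assumption 1 holds and that the directions satisfy (6). Let $\psi_k$ denote $\delta^2/k$, $\delta^2/\sqrt k$, and $\delta/\sqrt k$ in classes II, III, and IV, respectively.*

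*(i) For all errors, Algorithm W satisfies $\mu_k\le(1-c)^k\mu_0$ in class I. In classes II–IV it satisfies $\mu_k\le C\psi_k$ for $k\ge C\log(1/\delta)$.*

*(ii) For the errors of Theorem 4.3, every admissible sequence satisfies $\mu_k\ge c\psi_k$ for all sufficiently large $k$ in classes II–IV, and $\mu_k\ge c\delta$ for all $k$ in class V.*

*Proof.* Classes I and V are immediate. In the other classes, $\omega(\mu)^2$ is proportional to $\mu^{-1}$ or $\mu^{-2}$, and $\omega(\psi_k)^2=k$.

By (19), $\omega(\mu_k)\ge1$ after at most $C\log(1/\delta)$ iterations. From then on, (19) increases $\omega(\mu_k)^2$ by at least a positive constant per iteration. This proves (i).

For (ii), we may assume that $\mu_k\to0$. Put $\theta=\beta/8$. Given a large $k$, let $j$ be the last index with $\theta\mu_j>\mu_k$. Then $j$ is also large, so (22) applies at $j$. It gives $k-j>c\,\omega(\mu_j)^2$ and $\mu_{j+1}\ge\theta\mu_j$. By the choice of $j$, we have $\mu_k\ge\theta\mu_{j+1}\ge\theta^2\mu_j$. Hence $\omega(\mu_k)^2\le Ck$. ∎

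We now return to the setting of [11], where residuals and directions are subject to (4) and the line search and update are treated as exact.

COROLLARY 4.5. *Suppose that $S(q)\neq\emptyset$, that $q$ has no zero component, and that $\mathbf u$ is sufficiently small. Let Algorithm W run in the setting just described, using partial pivoting on (3). Then the gap converges at least linearly to zero for all errors allowed by (4) if and only if the problem is of class I.*

*With $\mathbf u$ in place of $\delta$, the lower bounds of Theorem 4.4 hold for some errors allowed by (4). The upper bounds hold for all such errors until the gap reaches $C\mathbf u^4$ in class II, $C\mathbf u^3$ in class III, and $C\mathbf u$ in class IV. In class IV they hold down to $C\mathbf u^2$ if (3) is formed and solved with unit roundoff $\mathbf u^2$.*

*Proof.* The residual is evaluated as $r_i=t_i-q_i$, where $t_i=y_i-(Mx)_i$. One of $|t_i|$ and $|r_i|$ is at least $|q_i|/2$. An error in that operation alone can produce any $\xi_i$ with $|\xi_i|\le\mathbf u|q_i|/2$. Taking all other operations to be exact, we obtain the lower bounds with $\delta=\mathbf u\min_i|q_i|/2$.

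For the upper bounds, the residual at a bounded iterate has error at most $C\mathbf u$. Apply Theorems 3.3 and 4.1 with $\delta$ a large multiple of $\mathbf u$, and with $\epsilon=\mathbf u$ or $\mathbf u^2$. The stated ranges are those of (16). ∎

All five classes occur under the hypothesis on $q$. For

$$M=\begin{bmatrix}2&1\\1&2\end{bmatrix},$$

the vectors $q=-(3,3)$ and $q=-(2,1)$ give classes I and II. For

$$M=\begin{bmatrix}2&1&1\\1&1&1\\1&1&1\end{bmatrix},$$

the vectors $q=-(2,1,1)$ and $q=-(3,2,2)$ give classes III and IV. The choice $q=(1,-1)^T$, $M=qq^T$ gives class V. Solvable linear programs have strictly complementary solutions, so they belong to classes I, IV, or V.

It remains to ask how small $\delta$ must be in class I. The proof of part (i) below adapts the standard complexity argument for infeasible methods; see Zhang [15].

THEOREM 4.6. *Let $q$ be of class I, let $\delta^*$ be its distance to the set of vectors that are not of class I, and let the directions satisfy (6).*

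*(i) If $\delta<\delta^*$ and $z^0\ge2z^*$, then for all errors Algorithm W satisfies*

$$\mu_{k+1}\le\Big(1-\frac{c\,(1-\delta/\delta^*)^2}{n^2}\Big)\mu_k,$$

*where $c$ depends only on $\gamma,\beta,\bar\sigma,\tau$.*

*(ii) If $\delta>\delta^*$, then for each starting point there are errors for which every admissible sequence has $\liminf k\mu_k>0$.*

*Proof.* Since $H^*$ is nonsingular, $R$ maps the vectors $z$ supported on the support of $z^*$ bijectively onto $\mathbb R^n$. Those that are positive on this support are mapped onto an open cone $\mathcal K$. By Lemma 2.1(i), each $q'\in\mathcal K$ is of class I, and its solution $z^*(q')$ is linear in $q'$. A boundary point of $\mathcal K$ has a solution that is not strictly complementary. Hence $\delta^*$ is the distance from $q$ to the boundary of $\mathcal K$.

For (ii), let $q'$ be a nearest boundary point. Errors $q-q'+\xi'$ make the method act on the problem $q'$ with errors $\xi'$. Apply Theorem 4.4(ii) to $q'$, with a sufficiently small error bound not exceeding $\delta-\delta^*$.

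For (i), each component of $z^*(\cdot)$ is nonnegative on the ball of radius $\delta^*$ about $q$. Therefore

$$|z^*(q')-z^*|\le(\delta/\delta^*)\,z^*\qquad\text{when }\|q'-q\|\le\delta.$$

Put $\Lambda=(1-\delta/\delta^*)^{-1}$. In the notation of (8), define

$$z'=\nu z^0+(1-\nu)z^*(q+\rho),\qquad t=z'-z^*(q-\xi).$$

Then $R(z')=R(z)$ and $R(t)=r+\xi$. Since $z'\ge z^*/\Lambda$, we have $|t|\le2\Lambda z'$. Since $z^*(q+\rho)\le z^0$, we have $x'^Ty'\le2\nu n\mu_0$. Hence (8) and (9) give $x^Ty'+y^Tx'\le3n\mu/\beta$.

Define the norm

$$\|(v,v')\|_z^2=\sum_i\Big(\frac{y_i}{x_i}v_i^2+\frac{x_i}{y_i}v_i'^2\Big).$$

By (5a), $\|t\|_z\le6\Lambda n\sqrt\mu/(\beta\sqrt\gamma)$. The pair $(v,v')=\Delta z+t$ satisfies $v'=Mv$, so $v^Tv'\ge0$. Consequently

$$\|\Delta z+t\|_z\le\|(XY)^{-1/2}(Yv+Xv')\|\le\sqrt{n\mu}/\gamma+\sqrt2\,\|t\|_z.$$

It follows that $|\Delta x_i\Delta y_i|\le C\Lambda^2n^2\mu$, with $C$ depending only on $\gamma$ and $\beta$. The argument following (20) now applies to all $\alpha\le c/(\Lambda n)^2$. ∎

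## 5. An Example with Rounding to Nearest

The model (4) permits errors that a given arithmetic may never commit. We now show that the sign rule of Theorem 4.3 can be produced by rounding to nearest.

Consider binary arithmetic with $p$-bit significands, no underflow or overflow, and $\mathbf u=2^{-p}$. The linear program

$$\begin{aligned}\max\quad&\mathbf ux_1+x_2+\tfrac32x_3+\tfrac32x_4\\ \text{subject to}\quad&x_1\le1,\quad\mathbf ux_1+x_2\le2,\quad x_1+x_3\le2,\quad x_4-x_1\le2,\quad x_1,\dots,x_4\ge0\end{aligned}$$

has exactly representable data. It gives the LCP with

$$M=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix},\qquad A=\begin{bmatrix}1&\mathbf u&1&-1\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\qquad q=(-\mathbf u,-1,-\tfrac32,-\tfrac32,1,2,2,2)^T.$$

Its solutions are $x=(\theta,\,2-\mathbf u\theta,\,2-\theta,\,2+\theta,\,0,\,1,\,\tfrac32,\,\tfrac32)$ for $0\le\theta\le1$, so it is of class IV. We start near the middle of this segment, at

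$$x^0=(\tfrac12,2,\tfrac32,\tfrac52,t,1,\tfrac32,\tfrac32),\qquad y^0=(t,t,t,t,\tfrac12,t,t,t),\qquad t=c_0\mathbf u,$$

where $c_0$ is a small power of two. Then $\mu_0=11t/8$, and (5a) holds for $\gamma\le1/3$.

Each residual $y_i-M_{i1}x_1-\dots-M_{i8}x_8-q_i$ is evaluated from left to right, and (3) is solved with partial pivoting. Every operation in the residual, the direction, and the update is rounded to nearest. The symbol $\mu_k$ denotes the exact gap of the stored iterate.

THEOREM 5.1. *Let $\gamma\le1/3$. There are constants $c_0,c>0$, depending only on $\gamma$ and $\beta$, such that the following holds for all sufficiently large $p$. For any $\sigma_k,\alpha_k\in[0,1]$ for which the stored iterates satisfy (5),*

$$\mu_k\ge c\,\mathbf u/\sqrt k\qquad\text{for }1\le k\le c/\mathbf u.$$

*Proof.* Constants in this proof depend only on $\gamma$ and $\beta$. For $d=(1,-\mathbf u,-1,1,0,0,0,0)^T$ we have

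$$s=d^TR(z)=P-Q,\qquad P=y_1+y_4,\qquad Q=x_5+\mathbf uy_2+y_3.$$

Put $K=216\Gamma/\beta^2$, with $\Gamma$ from Lemma 4.2. We show that the following conditions on iterate $j$ pass to iterate $j+1$, provided that $j\le c/\mathbf u$ and $\mu_j\ge\mathbf u^{3/2}$:

$$(x_6,x_7,x_8)=(1,\tfrac32,\tfrac32),\qquad|r_i|\le C(j+1)\mathbf u\le\tfrac18\ \ (i\ge5),\qquad|s|\le K\mu. \tag{25}$$

They hold at $j=0$, where $s=-\mathbf ut$. Throughout, $\omega=\mathbf u/\mu$ is as large as we wish, by the choice of $c_0$.

*Sizes of the variables.* The first two conditions in (25) give $x_1+y_5\in[7/8,9/8]$ and $x_2,x_3,x_4\in[1/2,4]$. Since $x_iy_i\le8\mu$, we have $y_i\le16\mu$ for $i\ne1,5$, and $\min(y_1,x_5)\le19\mu$. Thus

$$\min(P,Q)\le36\mu,\qquad|s-(y_1-x_5)|\le17\mu. \tag{26}$$

The third condition now gives $y_1,x_5\le C\mu$. By (5a), $x_i\in[c,C]$ and $y_i\in[c\mu,C\mu]$ for $i\ne5$, with the roles reversed for $i=5$.

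*The computed residual.* In rows 2–4, $y_i$ is lost in the first nontrivial subtraction, so $\hat r_i=0$. In rows 5–8, $\hat r_i=r_i+O(\mathbf u)$. Row 1 is evaluated as

$$\big(\big((y_1-x_5)-\mathbf u\big)-\tfrac32\big)+\tfrac32+\mathbf u.$$

Floating-point numbers near $-3/2$ are $2\mathbf u$ apart. The third operation therefore returns $-3/2$ or $-3/2-2\mathbf u$, and $\hat r_1=\pm\mathbf u$. Since $-\mathbf u\pm2\mathbf u^2$ are representable, $\hat r_1$ has the sign of $y_1-x_5$ whenever $|y_1-x_5|\ge2\mathbf u^2$. By (26),

$$\hat r_1=\mathbf u\operatorname{sgn}s\qquad\text{if }|s|>18\mu. \tag{27}$$

*The computed direction.* In the matrix of (3), divide rows 1–4 by $\mu$ and multiply columns 5–8 by $\mu$. The result is $\tilde G=M+D$, where $D$ is diagonal, nonnegative, and bounded. The principal minors of $M$ are nonnegative, so $\det\tilde G\ge\det M=1$. Hence $\|\tilde G^{-1}\|\le C$.

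The elimination itself acts on the unscaled matrix. In its first four columns, rows 1–4 are $O(\mu)$. Rows 5–8 contain $-A^T$, whose pivots under partial pivoting are bounded and have product $1+O(\mathbf u)$ in magnitude. These pivots are thus bounded away from zero. It follows that the first four pivots come from rows 5–8, and that the corresponding multipliers in rows 1–4 are $O(\mu)$.

After the scaling, all multipliers are therefore bounded, and so are both triangular factors. By (12), the scaled backward error is $O(\mathbf u)$. The scaled right-hand side is $O(\omega)$ and is formed with error $O(\mathbf u\omega)$. Thus the scaled solution is $O(\omega)$ and satisfies the scaled equations to within $O(\mathbf u\omega)$. Undoing the scaling and recovering $\Delta y$ as in (17), we obtain $\|w\|\le C\omega$ and

$$\Delta x_i=O(\mathbf u)\ \ (i\ge6),\qquad R(\Delta z)_i=-\hat r_i+\begin{cases}O(\mathbf u^2),&i\le4,\\O(\mathbf u\omega),&i\ge5.\end{cases} \tag{28}$$

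In particular, $s(\Delta z)=-\hat r_1+O(\mathbf u^2)$. Since $|s(\Delta z)|\le C\mu(\|w\|+1)$, we conclude that $\|w\|\ge c\omega$.

*The update.* Lemma 4.2 applies with $\epsilon=C\mathbf u$. It gives $z^+\le\Gamma z$ and $\alpha\le C/\omega\le1/2$, so $\mu^+\ge\beta\mu/2$. By (28), the increments to $x_6,x_7,x_8$ are at most $C\mu<\mathbf u/4$ in magnitude and are rounded away. Also $r_i^+=(1-\alpha)r_i+O(\mathbf u)$ for $i\ge5$. This proves the first two conditions in (25) for the new iterate.

For the third, (28) gives

$$s^+=s-\alpha\hat r_1+O(\mathbf u\mu).$$

Call the step a *reset* if $|s|\le18\mu$ or $ss^+\le0$. In the first case, (26) gives $P,Q\le54\mu$. In the remaining case, $|s^+|$ is at most the new value of whichever of $P,Q$ was smaller. So a reset gives

$$|s^+|\le54\Gamma\mu\le108\Gamma\mu^+/\beta.$$

On any other step, (27) and $18\mu<|s|\le\mathbf u$ give $|s^+|\le(1-\alpha)(1+C\mathbf u)|s|$. Step 0 is a reset. We multiply these bounds from the most recent reset and use (5b) and $(1+C\mathbf u)^j\le2$. This gives $|s^+|\le K\mu^+$ and completes the induction.

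*The rate.* Let $1\le k\le c/\mathbf u$, and suppose that $\mu_j\ge\mathbf u^{3/2}$ for all $j<k$. If $\mu_k\ge\beta\mu_0/2$, then $\mu_k$ is at least a constant multiple of $\mathbf u$. Otherwise, let $j$ be the last index with $\beta\mu_j/2>\mu_k$. By (5b), the step lengths from $j$ to $k-1$ sum to more than $1/2$. Lemma 4.2 then gives $k>c(\mathbf u/\mu_j)^2$, while $\mu_k\ge\beta\mu_{j+1}/2\ge\beta^2\mu_j/4$.

In both cases $\mu_k\ge c_1\mathbf u/\sqrt k$ for a constant $c_1>0$. If also $k\le c_1^2/\mathbf u$, this bound gives $\mu_k\ge\mathbf u^{3/2}$. The supposition on the earlier gaps therefore holds by induction, and the theorem follows. ∎
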